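# Minimax Rates for Hybrid On-line Classification with Markovian and Mixing Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hybrid on-line classification the inputs are random and the binary labels are adversarial. For i.i.d. inputs and a class of VC dimension $d$, Lazaric and Munos proved a regret of order $\sqrt{dn\log n}$ over $n$ rounds. We drop independence and determine, up to constants, the minimax regret over countable classes of VC dimension $d$ under three standard forms of dependence with time scale $\tau$, for $n\ge d\tau$. For Doeblin chains with mixing time $\tau$ it is $\sqrt{dn}+d\tau\ln(e+n/(d\tau))$. For stationary inputs with $\beta$-mixing coefficients $\beta(q)\le e^{-q/\tau}$ the logarithm is squared. For $\beta(q)\le(\tau/q)^r$ it is $\sqrt{dn}+(d\tau)^{r/(1+r)}n^{1/(1+r)}$, with constants depending on $r$. Moreover, a nonincreasing bound on $\beta$ guarantees regret of order $\sqrt n$ if and only if it is $O(1/q)$. One forecaster attains all these rates without knowing the process or the horizon. It is not computationally efficient.

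## 1 Introduction

**Motivation.** A hybrid model suits problems in which the inputs are statistically regular while their relation to the labels is not. The main theorem of Lazaric and Munos [1, Theorem 1] shows that the VC dimension controls the regret in this model when the inputs are i.i.d. Regular inputs are often dependent, however. Sensor readings and the states of a robot are typical examples, and Xu, Mannor and Caramanis [2] model such samples by Doeblin chains.

The usual way to handle dependence is to treat $n$ observations as $n/\tau$ independent ones. This suggests a regret of order $\sqrt{d\tau n}$. We show that for Doeblin chains the mixing time enters only through an additive term, and we find the order of that term.

**Contribution.** Section 2 defines the problem. Section 3 gives an epoch-based forecaster and bounds its regret, with high probability for Doeblin chains and in expectation for $\beta$-mixing inputs. The case $\tau=1$ implies the theorem of [1] up to constants. For Doeblin chains the rate $\sqrt{dn}$ persists until $\tau$ reaches order $\sqrt{n/d}/\ln(e+n/d)$. Section 4 proves matching lower bounds and the threshold $\beta(q)=O(1/q)$. Section 5 compares the results with earlier work, and Section 6 concludes.

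## 2 The Problem

Let $\mathcal X$ be a standard Borel space. Let $\mathcal H$ be a countable class of measurable maps $\mathcal X\to\{0,1\}$, listed in a fixed order, with VC dimension at most $d\ge1$. Countability avoids questions of measurability. A class is also covered if some countable subclass induces the same labelings on every finite set.

**The protocol.** At round $t$ the input $x_t$ is revealed. The learner chooses $p_t\in[0,1]$ and the adversary chooses $y_t\in\{0,1\}$. The learner then draws $\hat y_t\sim\mathrm{Bernoulli}(p_t)$ and observes $y_t$. The regret is
$$R_n=\sum_{t\le n}\mathbb I\{\hat y_t\ne y_t\}-\min_{h\in\mathcal H}\sum_{t\le n}\mathbb I\{h(x_t)\ne y_t\}.$$
Let $\bar R_n$ be the same quantity with $|p_t-y_t|$ as the learner's loss. Then $\mathbb ER_n=\mathbb E\bar R_n$, and by Azuma's inequality $R_n\le\bar R_n+\sqrt{n\ln(2/\delta)}$ with probability $1-\delta/2$. We bound $\bar R_n$ for all label sequences at once, so the adversary may know the future inputs.

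**The inputs.** We call $(z_t)$ a *Doeblin sequence* with parameters $(\alpha,m)$ if, for every $t\ge1$, the law of $z_{t+m}$ given $z_1,\dots,z_t$ is $Q(z_t,\cdot)$, where the kernel $Q$ satisfies $Q(z,\cdot)\ge\alpha\varphi$ for all $z$ and some probability measure $\varphi$. Its *mixing time* is $\tau=m\lceil1/\alpha\rceil$. This covers the Doeblin chains of [2] with any initial law. An i.i.d. sequence has $\tau=1$.

The $\beta$-mixing coefficients of a stationary sequence are
$$\beta(q)=\sup_t\mathbb E\,\big\|\mathrm{Law}\big((x_s)_{s\ge t+q}\mid x_1,\dots,x_t\big)-\mathrm{Law}\big((x_s)_{s\ge t+q}\big)\big\|_{TV}.$$
We use Berbee's lemma [3]: blocks of such a sequence that are separated by lags of at least $q$ can be coupled with independent copies, each equal to its original except with probability $\beta(q)$.

**Notation.** The symbols $c,C$ denote positive universal constants whose values may change. Write $[f\ne g]=\{x:f(x)\ne g(x)\}$ and $\mathcal A=\{[f\ne g]:f,g\in\mathcal H\}$. For a set $J$ of rounds, let $N_J(A)=\#\{t\in J:x_t\in A\}$.

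We use two standard facts. By Sauer's lemma, $\mathcal H$ and $\mathcal A$ have at most $(e+j/d)^{Cd}$ traces on $j$ points. By Haussler's bound [4], for any finite measure $\nu$ and any $s>0$, a subset of $\mathcal H$ whose pairs satisfy $\nu([f\ne g])>s$ has at most $(e+\nu(\mathcal X)/s)^{Cd}$ elements. Hence $\mathcal H$ and $\mathcal A$ have $s$-nets of this size.

For $D\ge1$ and a random variable $Z$, put
$$\|Z\|_D=\inf\{s>0:\mathbb Ee^{Z_+/s}\le e^D\}.$$
This functional is monotone and subadditive. By Jensen's inequality, $\mathbb Ee^{Z/s}\le e^{aD}$ with $a\ge0$ implies $\|Z\|_D\le(a+1)s$. Also $\mathbb EZ\le D\|Z\|_D$, and $Z\le(D+u)\|Z\|_D$ with probability at least $1-e^{-u}$.

## 3 A Forecaster for Dependent Inputs

As in [1], each epoch uses a finite grid built from past inputs. We make three changes: the representatives in the grid are chosen by a fixed order, majority votes are added to it, and it is aggregated by chaining.

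Let $t_k=2^kd$. Epoch $k\ge0$ is $I_k=\{t_k+1,\dots,t_{k+1}\}$. In the first $d$ rounds the learner follows any hypothesis.

> **Algorithm 1.** At the start of epoch $k$:
>
> 1. For each labeling of $x_1,\dots,x_{t_k}$ induced by $\mathcal H$, put in $H_k$ the *first* hypothesis that induces it. Let $\rho_k(f,g)=N_{[1,t_k]}([f\ne g])$.
> 2. For $0\le j\le k$, let $V_j$ be a maximal subset of $H_k$ with pairwise $\rho_k$-distances above $2^{-j}t_k$. The set $V_0$ has one element, $f_0$.
> 3. Let $V_{k+1}=H_k$. Let $V_{k+2}=G_k$ be the set of majority votes of $8k+1$ elements of $H_k$, repetitions allowed.
> 4. For $1\le j\le k+2$, set $U_j=\{f-g:f\in V_j,\ g\in V_{j-1}\}$ and $\eta_j=2^{j/4-k/2-2}$. Give each element of $U_j$ weight one.
>
> At each round $t\in I_k$:
>
> 5. Let $p_{t,j}$ be the weighted average of $u(x_t)$ over $u\in U_j$. Let $\tilde p_t=f_0(x_t)+\sum_jp_{t,j}$, and play its projection $p_t$ onto $[0,1]$.
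> 6. With $s_t=\mathrm{sign}(\tilde p_t-y_t)$, multiply the weight of each $u\in U_j$ by $1-\eta_js_tu(x_t)$.

If all hypotheses agree at $x_t$, then $p_t$ is their common value. So $\hat y_t$ is always the prediction of some hypothesis, as the protocol of [1] requires.

**Theorem 1.** *Let $n\ge d$, and let the inputs be a Doeblin sequence with mixing time $\tau$. Against any adversary, Algorithm 1 satisfies*
$$R_n\le C\Big(\sqrt{dn}+d\tau\ln\big(e+\tfrac n{d\tau}\big)+\sqrt{n\ln\tfrac2\delta}+\tau\ln\tfrac2\delta\Big)$$
*with probability at least $1-\delta$, and $\mathbb ER_n\le C\big(\sqrt{dn}+d\tau\ln(e+\frac n{d\tau})\big)$.*

*If the inputs are only coupled with such a sequence $(z_t)$, and $B=\#\{t\le n:x_t\ne z_t\}$, the two bounds hold with $CB$ and $C\,\mathbb EB$ added, respectively.*

The last statement is what allows us to pass to mixing inputs.

**Theorem 2.** *Let $n\ge d$, and let the inputs be stationary. Against any adversary, Algorithm 1 satisfies:*

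*(a)* $\mathbb ER_n\le C\Big(\sqrt{dn}+\inf_{q\ge1}\big\{dq\ln(e+\frac n{dq})+n\beta(q)\big\}\Big)$.

*(b) If $\beta(q)\le(\tau/q)^r$ for all $q$, with $\tau\ge1$ and $r>0$, then*
$$\mathbb ER_n\le C\sqrt{dn}+C_r(d\tau)^{\frac r{1+r}}n^{\frac1{1+r}},$$
*where $C_r$ depends only on $r$.*

The proofs rest on six lemmas. The first is deterministic and isolates the two ways in which the inputs affect the regret.

### 3.1 Regret decomposition

Let $K$ be the least integer with $t_K\ge n$, so that $t_K<2n$. The inputs after round $n$ may be chosen as we please. With $\kappa=384$, define
$$\Gamma_k=\sup_{A\in\mathcal A}\big(N_{I_k}(A)-\kappa N_{[1,t_k]}(A)\big),\qquad 
\mathcal E=\sup_{h\in\mathcal H}\sum_{k<K}\min_{g\in G_k}N_{I_k}([g\ne h]).$$
Comparing $h$ with its representative in $H_k\subseteq G_k$ gives $\mathcal E\le\sum_{k<K}\Gamma_k$.

**Lemma 1.** *For all inputs and labels, $\bar R_n\le C\sqrt{dn}+C\sum_{k<K}2^{-k/4}\Gamma_k+2\mathcal E$.*

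*Proof.* Fix $h\in\mathcal H$ and an epoch $k<K$. Sums over $t$ run over the rounds of $I_k$ up to $n$.

Let $g=f_{k+2}$ attain the minimum in the definition of $\mathcal E$, and let $f_{k+1}\in H_k$ represent $h$. For $j=k+1,\dots,1$, let $f_{j-1}\in V_{j-1}$ be nearest to $f_j$. Put $u_j=f_j-f_{j-1}\in U_j$. Then
$$|p_t-y_t|-|g(x_t)-y_t|\le s_t(\tilde p_t-g(x_t))=\sum_js_t\big(p_{t,j}-u_j(x_t)\big).$$
In round $t$ the total weight of $U_j$ is multiplied by $1-\eta_js_tp_{t,j}$. We have $\eta_j\le1/2$, and $v-v^2\le\ln(1+v)\le v$ for $v\ge-1/2$. Comparing the total weight with the weight of $u_j$, as in [5], gives
$$\sum_ts_t\big(p_{t,j}-u_j(x_t)\big)\le\frac{\ln|U_j|}{\eta_j}+\eta_j\sum_tu_j(x_t)^2.$$
The bounds of Sauer and Haussler give $\ln|U_j|\le Cdj^2$ for every $j$, including $j=k+2$. The first terms therefore sum to at most $Cd2^{k/2}$.

For $j\le k+1$ we have $\rho_k(f_j,f_{j-1})\le2^{1-j}t_k$, so $\sum_tu_j(x_t)^2\le\kappa2^{1-j}t_k+\Gamma_k$. For $j=k+2$ the sum is at most $N_{I_k}([g\ne h])+\Gamma_k$. Since $\sum_j\eta_j\le C2^{-k/4}$, the regret against $h$ in this epoch is at most
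$$Cd2^{k/2}+C2^{-k/4}\Gamma_k+2N_{I_k}([g\ne h]).$$
Sum over $k$ and add $d$ for the initial rounds. ∎

### 3.2 Independent samples

The next lemma is a relative deviation bound, proved by offset symmetrization (compare [6]).

**Lemma 2.** *Let $Z=\sum_i\xi_i$ be a finite sum of independent random measures, each of total mass at most $\ell$. Let $\mu=\mathbb EZ$, $0<\varepsilon\le1$, and*
$$W=\sup_{A\in\mathcal A}\big(|Z(A)-\mu(A)|-\varepsilon\mu(A)\big).$$
*With $a=e+\mu(\mathcal X)/(\ell d)$, we have $\mathbb Ee^{\varepsilon W/(3\ell)}\le a^{Cd}$. In particular $\mathbb EW\le C(\ell d/\varepsilon)\ln a$.*

*Proof.* Let $Z'=\sum_i\xi_i'$ be an independent copy of $Z$, and put $\nu=Z+Z'$. On every set, $|Z-Z'|-\varepsilon Z'\le\frac32|Z-Z'|-\frac\varepsilon2\nu$. By Jensen's inequality and symmetry, we may replace $W$ by
$$W'=\sup_{A\in\mathcal A}\Big(\tfrac32\Big|\sum_i\sigma_i\big(\xi_i(A)-\xi_i'(A)\big)\Big|-\tfrac\varepsilon2\nu(A)\Big),$$
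where the $\sigma_i$ are independent fair signs.

Condition on the measures. Restricting $A$ to an $\ell d$-net for $\nu$ lowers $W'$ by at most $2\ell d$. For fixed $A$ we have $\sum_i(\xi_i(A)-\xi'_i(A))^2\le\ell\nu(A)$. So with $\lambda=\varepsilon/(3\ell)$, Hoeffding's lemma bounds the exponential moment of the term for $A$ by
$$2\exp\big((\tfrac98\lambda^2\ell-\tfrac12\lambda\varepsilon)\nu(A)\big)\le2.$$
Summing over the net gives, for a universal constant $C_0$,
$$\mathbb E_\sigma e^{\lambda W'}\le\big(e+\nu(\mathcal X)/(\ell d)\big)^{C_0d}\le a^{C_0d}\,e^{C_0\nu(\mathcal X)/(a\ell)}.$$
Finally, $\nu(\mathcal X)$ is a sum of independent variables in $[0,\ell]$. By convexity, the last factor has mean at most $\exp(2e^{C_0}\mu(\mathcal X)/(a\ell))\le e^{Cd}$. ∎

For a finite set $S$ of points, let $h_S$ be the first hypothesis that agrees with $h$ on $S$. The fixed order has a useful consequence:
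$$S\subseteq\{x_1,\dots,x_{t_k}\}\quad\Longrightarrow\quad h_S\in H_k.\tag{1}$$
Indeed, the representative of $h_S$ also agrees with $h$ on $S$ and comes no later in the order. So the analysis may select any subsample, and the learner need not know which.

The next lemma is Hanneke's voting argument [7], with a margin so that the vote can be shortened.

**Lemma 3.** *Let $w_1,\dots,w_M$ be i.i.d. with law $P$, let $h\in\mathcal H$, and let $v$ be odd. Let $\epsilon$ be the least value of $P([g\ne h])$ over majority votes $g$ of $v$ hypotheses $h_S$ with $S\subseteq\{w_1,\dots,w_M\}$. Then $\|M(\epsilon-e^{-v/8})\|_d\le C$.*

*Proof.* After discarding points we may assume that $M$ is a power of 9. For a sample $S$ of size $9^j$ and a finite set $T$, define a distribution $F(S,T)$ on hypotheses as follows. For $j=0$ it is the point mass at $h_{S\cup T}$. For $j\ge1$, split $S$ into equal parts $S_0,\dots,S_8$, and let $F(S,T)$ be the average of
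$$F_i=F\Big(S_0,\ T\cup\bigcup_{l\notin\{0,i\}}S_l\Big),\qquad i=1,\dots,8.$$
Every hypothesis in the support of $F(S,T)$ is of the form $h_{S'}$ with $T\subseteq S'\subseteq S\cup T$.

Let $\mathrm{Bad}(F)$ be the set of points where a draw from $F$ differs from $h$ with probability at least $1/4$. Put $a_j=\sup_T\|9^jP(\mathrm{Bad}\,F(S,T))\|_d$, so that $a_0\le1$.

A point in $\mathrm{Bad}\,F(S,T)$ lies in some $\mathrm{Bad}(F_i)$, and at that point the error probabilities of the other seven $F_l$ sum to at least one. All hypotheses in their supports agree with $h$ on $S_i$. Hence $9^jP(\mathrm{Bad}\,F(S,T))\le63\sum_iW_i$, where
$$W_i=9^{j-1}\sup\big\{P(\mathrm{Bad}(F_i)\cap[f\ne h]):\ f\in\mathcal H,\ f=h\text{ on }S_i\big\}.$$

Put $Y_i=9^{j-1}P(\mathrm{Bad}(F_i))$. Conditioning on $S_1,\dots,S_8$ shows that $\|Y_i\|_d\le a_{j-1}$. The sample $S_i$ is independent of $F_i$. Apply Lemma 2, with $\varepsilon=1/2$, to the point masses of $S_i$ restricted to $\mathrm{Bad}(F_i)$. This gives
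$$\mathbb E[e^{cW_i}\mid F_i]\le(e+Y_i/d)^{Cd},$$
so $\|W_i-C'd\ln(e+Y_i/d)\|_d\le C$ for a universal $C'$. Since $C'd\ln(e+Y_i/d)\le Y_i/1008+Cd$, we obtain $a_j\le a_{j-1}/2+C$. Thus $\sup_ja_j\le C$.

Now take $F=F(S,\emptyset)$ for the whole sample $S$. Outside $\mathrm{Bad}(F)$, the majority of $v$ independent draws from $F$ errs with probability at most $e^{-v/8}$. So some vote has error at most $P(\mathrm{Bad}(F))+e^{-v/8}$. ∎

### 3.3 Doeblin inputs

Let $(z_t)$ be a Doeblin sequence, and write $Q=\alpha\varphi+(1-\alpha)Q_0$. For $j=\lceil1/\alpha\rceil$, the kernel $Q^j$ equals $(1-\alpha)^jQ_0^j$ plus a measure that does not depend on the starting point. Since $(1-\alpha)^j<1/2$, we may write
$$Q^j=\tfrac12\psi+\tfrac12\tilde Q$$
for a probability measure $\psi$ and a kernel $\tilde Q$. Its invariant law is $P=\sum_{l\ge0}2^{-l-1}\psi\tilde Q^l$.

Within any interval of rounds, each residue class modulo $\tau$ is a Markov chain with this kernel. This remains true conditionally on the values of $z$ before the interval.

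**Lemma 4.** *Let $X_1,\dots,X_T$ be a Markov chain with kernel $\frac12\psi+\frac12\tilde Q$ and any initial law. Let $N(A)$ count its visits to $A$.*

*(a) For every measurable $A$, $\ \mathbb Ee^{N(A)/6}\le2e^{TP(A)}$.*

*(b) There is a random set $S\subseteq\{1,\dots,T\}$ whose law given the path does not depend on the initial law, with two properties.*

- *Given the path, $S$ avoids any set $\mathcal B$ of indices with probability at least $2^{-|\mathcal B|}$.*
- *There are $M=\lfloor T/16\rfloor$ i.i.d. variables with law $P$ that occur at distinct indices of $S$, except on an event $\Omega$ of probability at most $e^{-T/16}$.*

*(c) With $D_T=d\ln(e+T/d)$, both $\sup_{A\in\mathcal A}(N(A)-6TP(A))$ and $\sup_{A\in\mathcal A}(TP(A)/64-N(A))$ have $\|\cdot\|_{D_T}\le C$.*

*Proof.* Run the chain forever. At each transition, a fair coin decides whether the next state is drawn from $\psi$ or from $\tilde Q$; this is the usual splitting [8]. The draws from $\psi$ cut the path into an initial block of length $L_0$ and i.i.d. blocks $(Y_{i,l})_{0\le l<L_i}$, $i\ge1$. Here $Y_i$ is an infinite trajectory of $\tilde Q$ started from $\psi$. The lengths are independent of each other and of the trajectories, with $\Pr(L_i>l)=2^{-l}$ and hence $\mathbb Ee^{L_i/6}\le2$.

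The *last* points $w_i=Y_{i,L_i-1}$ of the blocks are i.i.d. with law $P$, as in the exact sampler of [9]. Let $N^w(A)=\#\{i\le T:w_i\in A\}$.

For any bits $a_{i,l}$ determined by the trajectories,
$$\mathbb E\Big[\exp\sum_{i\le T}\Big(\tfrac13\sum_{l<L_i}a_{i,l}-a_{i,L_i-1}\Big)\ \Big|\ Y\Big]\le1.\tag{2}$$
To see this, reveal the coins one at a time. A step with bit 0 contributes the factor 1. A step with bit 1 contributes a factor of conditional mean $e^{1/3}(1+e^{-1})/2<1$. The product is thus a nonnegative supermartingale.

(a) Take $a_{i,l}=\mathbb I\{Y_{i,l}\in A\}$, and let $Z$ count the visits to $A$ in blocks $1,\dots,T$. By (2) and Cauchy–Schwarz,
$$\mathbb Ee^{Z/6}\le(\mathbb Ee^{N^w(A)})^{1/2}\le e^{TP(A)}.$$
Now use $N(A)\le L_0+Z$ and independence.

(b) Put in $S$, independently with probability $1/2$, each index $s\le T$ at which a non-initial block ends. The avoidance property is immediate. The same thinning of the whole sequence $(w_i)$ leaves it i.i.d., and we take the first $M$ retained terms. The size of $S$ is at least a $\mathrm{Binomial}(T,1/4)$ variable minus one. By Hoeffding's inequality, $\Omega=\{|S|<M\}$ has probability at most $e^{-T/16}$.

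(c) Let $\ell=\lceil T/d\rceil$ and take $a_{i,l}=\mathbb I\{l<\ell,\ Y_{i,l}\in A\}$. Given $Y$, the sets $A\in\mathcal A$ produce at most $(e+T\ell/d)^{Cd}\le e^{CD_T}$ arrays of bits. By (2), the variable
$$\zeta=\sup_{A\in\mathcal A}\sum_{i\le T}\Big(\sum_{l<L_i}a_{i,l}-3a_{i,L_i-1}\Big)$$
satisfies $\mathbb Ee^{\zeta/3}\le e^{CD_T}$. The overflow $O=\sum_{i=1}^T(L_i-\ell)_+$ satisfies $\mathbb Ee^{O/6}\le(1+2^{-\ell})^T\le e^d$. For all $A\in\mathcal A$,
$$N(A)\le L_0+O+\zeta+3N^w(A).$$
Lemma 2, with $\varepsilon=1$, bounds $\sup_A(N^w(A)-2TP(A))$. This proves the first claim.

The second claim is trivial for $T<16$. Otherwise $M\ge T/32$. The supremum is then at most $W+T\,\mathbb I_\Omega$, where $W$ is the variable of Lemma 2 for the $M$ points of (b) and $\varepsilon=1/2$. Finally $\|T\,\mathbb I_\Omega\|_1\le16$. ∎

For the rest of this subsection, $x$ and $z$ are as in the last part of Theorem 1. Set $x_t=z_t$ for $t>n$. Let $N^z_J$ count the points of $z$, and put
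$$D=d\ln\big(e+n/(d\tau)\big).$$
For an interval $J\subseteq[1,t_K]$, define
$$\Delta^+_J=\sup_{A\in\mathcal A}\big(N^z_J(A)-6|J|P(A)\big),\qquad\Delta^-_J=\sup_{A\in\mathcal A}\big(|J|P(A)/64-N^z_J(A)\big).$$
Each residue class in $J$ has $T\le2n/\tau+1$ points, so $D_T\le2D$. Summing Lemma 4(c) over the classes gives $\|\Delta_J^\pm\|_D\le C\tau$. Since $\Gamma_k\le\Delta^+_{I_k}+\kappa\Delta^-_{[1,t_k]}+(\kappa+1)B$, we obtain
$$\|\Gamma_k-CB\|_D\le C\tau.\tag{3}$$

Summing (3) over the epochs would bound $\mathcal E$ with one logarithm too many. The votes remove it. For a fixed $h$ they cost only order $d\tau$ per epoch, and the union bound over $h$ is then paid once for all epochs.

**Lemma 5.** $\|\mathcal E-CB\|_D\le C\tau$.

*Proof. Step 1: a finite class.* Let $\mathcal H'$ be a $(d\tau/n)$-net of $\mathcal H$ for $P$, with $|\mathcal H'|\le e^{CD}$. Every $h$ differs from some $h'\in\mathcal H'$ on at most $B+12d\tau+\Delta^+_{[1,t_K]}$ of the inputs $x_1,\dots,x_{t_K}$.

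Let $k_0$ be the least index with $t_{k_0}\ge64d\tau$. The epochs before $k_0$ contain at most $128d\tau$ rounds. It therefore suffices to bound
$$\mathcal E'=\max_{h\in\mathcal H'}\sum_{k_0\le k<K}\min_{g\in G_k}N_{I_k}([g\ne h]).$$
This sum has at most $CD/d$ terms.

*Step 2: auxiliary votes.* For each such $k$, pick a residue class modulo $\tau$ in $I_{k-1}$ uniformly at random. It has $T\ge t_k/(4\tau)\ge16$ points. Given the values of $z$ on it, draw a subset $S_k$ of these rounds as in Lemma 4(b). All these choices use fresh randomness. Let $\mathcal F_k$ be generated by $z_1,\dots,z_{t_k}$ and the choices with index at most $k$.

For $h\in\mathcal H'$, let $g_{k,h}$ minimize $P([g\ne h])$ over majority votes $g$ of $8k+1$ hypotheses $h_S$ with $S\subseteq\{z_t:t\in S_k\}$. This vote is $\mathcal F_k$-measurable. Put
$$\theta_{k,h}=\frac{t_k}\tau\,P([g_{k,h}\ne h]).$$
Condition on $\mathcal F_{k-1}$ and on the chosen class. We have $t_k/\tau\le4T\le128M$ and $t_ke^{-k}\le d$. Apply Lemma 3 to the $M$ points of Lemma 4(b), and let $\epsilon$ be the resulting error. Then
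$$\theta_{k,h}\le d+128M\big(\epsilon-e^{-(8k+1)/8}\big)_++4T\,\mathbb I_\Omega.$$
Consequently
$$\mathbb E[e^{c\theta_{k,h}}\mid\mathcal F_{k-1}]\le e^d.\tag{4}$$

*Step 3: their errors on $z$.* Let $E_{k,h}=N^z_{I_k}([g_{k,h}\ne h])$. Lemma 4(a) and Hölder's inequality over the $\tau$ residue classes of $I_k$ give
$$\mathbb E\big[e^{E_{k,h}/(6\tau)-\theta_{k,h}}\mid\mathcal F_k\big]\le2.\tag{5}$$
Iterate (4) and (5) separately over the at most $CD/d$ epochs. Subadditivity then gives $\|\sum_kE_{k,h}\|_D\le C\tau$. Summing exponential moments over $\mathcal H'$, the variable $Y=\max_{h\in\mathcal H'}\sum_kE_{k,h}$ satisfies
$$\mathbb Ee^{Y/(C_1\tau)}\le e^{CD}$$
for a universal constant $C_1$.

*Step 4: return to $x$.* Let $\mathcal B=\{t:x_t\ne z_t\}$. Given $(x,z)$, the sets $S_k$ are independent. By Lemma 4(b) and Jensen's inequality over the random class, $S_k$ avoids $\mathcal B$ with probability at least $2^{-|\mathcal B\cap I_{k-1}|/\tau}$. So all of them avoid $\mathcal B$ with probability at least $2^{-B/\tau}$.

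On that event, (1) shows that $g_{k,h}\in G_k$ for all $k$ and $h$, and so $\mathcal E'\le Y+B$. Since $\mathcal E'$ and $B$ are functions of $(x,z)$,
$$2^{-B/\tau}e^{(\mathcal E'-B)/(C_1\tau)}\le\mathbb E\big[e^{Y/(C_1\tau)}\mid x,z\big].$$
Taking expectations gives $\|\mathcal E'-(1+C_1)B\|_D\le C\tau$. ∎

*Proof of Theorem 1.* Lemma 1, inequality (3) and Lemma 5 give
$$\bar R_n\le C\sqrt{dn}+CB+Z,\qquad\|Z\|_D\le C\tau,$$
where $Z$ does not depend on the labels. Thus $\mathbb EZ\le C\tau D$, and $Z\le C\tau(D+\ln(2/\delta))$ with probability $1-\delta/2$. Combine this with the comparison of $R_n$ and $\bar R_n$ in Section 2. ∎

### 3.4 Mixing inputs

Now let $(x_t)$ be stationary with marginal law $P$. Under polynomial mixing, part (a) of Theorem 2 loses a logarithmic factor. We avoid this loss by coupling at all block lengths.

**Lemma 6.** *Suppose that $\beta(q)\le(\tau/q)^r$ for all $q$, with $\tau\ge1$. For every interval $J$ with $|J|\ge d$,*
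$$\mathbb E\sup_{A\in\mathcal A}\Big(\big|N_J(A)-|J|P(A)\big|-\tfrac12|J|P(A)\Big)\le C(1+r)(d\tau)^{\frac r{1+r}}|J|^{\frac1{1+r}}.$$

*Proof.* Let $\ell$ be a power of 16 and $s$ a multiple of $\ell$. Let $Z$ be the counting measure of $s/\ell$ independent copies of $(x_1,\dots,x_\ell)$, and define
$$\Phi(s,\ell,\varepsilon)=\mathbb E\sup_{A\in\mathcal A}\big(|Z(A)-sP(A)|-\varepsilon sP(A)\big).$$

Suppose $\ell\ge16$. Cut each copy into 16 equal pieces. Apply Berbee's lemma to its odd pieces and to its even pieces, independently across copies. This gives
$$Z=Z^{\rm odd}+Z^{\rm even}+Z^+-Z^-.$$
Each of the first two measures counts $s/2$ points in independent blocks of length $\ell/16$. The measure $Z^+$ counts the original pieces where the coupling failed, and $Z^-$ counts their replacements.

Each of $Z^\pm$ is a sum of independent measures of mass at most $\ell$, and has expected total mass at most $s\beta(\ell/16)$. Taking expectations in the decomposition shows that $\mathbb EZ^+=\mathbb EZ^-$, and this measure is at most $sP$. Applying Lemma 2 to $Z^\pm$ with accuracy $\varepsilon/4$ gives
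$$\Phi(s,\ell,\varepsilon)\le2\Phi\Big(\frac s2,\frac\ell{16},\frac\varepsilon2\Big)+\frac{C\ell d}\varepsilon\ln\Big(e+\frac{s\beta(\ell/16)}{\ell d}\Big).\tag{6}$$

Now let $\ell=16^I$ be the least power of 16 that is at least $(|J|\tau^r/d)^{1/(1+r)}$. Then $|J|(\tau/\ell)^r\le\ell d$. Drop fewer than $2\ell$ rounds so that $J$ has length $2s$ with $s$ a multiple of $\ell$. Apply Berbee's lemma to the odd and to the even blocks of length $\ell$. In expectation this changes at most $|J|\beta(\ell)\le\ell d$ points. The quantity to be bounded is therefore at most
$$2\ell+\ell d+2\Phi(s,\ell,1/2).$$

Iterate (6) $I$ times. Step $i=0,\dots,I-1$ contributes at most
$$C\,4^{-i}\ell d\,\ln\big(e+8^i16^{r(i+1)}\big)\le C(1+r)(i+1)4^{-i}\ell d.$$
By Lemma 2, the remaining term with blocks of length one is at most $C4^Id\ln(e+s/d)$. Here $4^I=\sqrt\ell$ and $s/d\le\ell^{1+r}$, so this term is also at most $C(1+r)\ell d$. The total is at most $C(1+r)\ell d$, as required. ∎

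*Proof of Theorem 2.* (a) Fix $q$, and set $z_t=x_t$ for $t\le q$. For $t>q$, use a fresh independent random variable to couple $x_t$ maximally, given $x_1,\dots,x_{t-q}$, with a variable $z_t$ of conditional law $P$. Then $\Pr(z_t\ne x_t)\le\beta(q)$.

The variables $z_1,\dots,z_{t-q}$ depend only on $x_1,\dots,x_{t-q}$ and on earlier auxiliary variables. So $z_t$ has law $P$ given them as well. Thus $(z_t)$ is a Doeblin sequence with $\alpha=1$ and $m=q$, and $\mathbb EB\le n\beta(q)$. Apply Theorem 1.

(b) Since $\kappa\ge3$, Lemma 6 applied to $I_k$ and to $[1,t_k]$ gives
$$\mathbb E\Gamma_k\le C(1+r)(d\tau)^{\frac r{1+r}}t_k^{\frac1{1+r}}.$$
Use Lemma 1 with $\mathcal E\le\sum_{k<K}\Gamma_k$, and sum the geometric series. ∎

## 4 Lower Bounds

For a family of input processes, define
$$R_n^*=\sup_{\mathcal X,\mathcal H}\ \inf_{\text{learners}}\ \sup_{\text{processes, adversaries}}\mathbb ER_n,$$
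where $\mathcal H$ ranges over countable classes of VC dimension at most $d$. The learner may know the family.

**Theorem 3.** *Let $d,\tau\ge1$ and $n\ge d\tau$ be integers, and put $L=\ln(e+n/(d\tau))$. Then $R_n^*$ has the following orders. The constants are universal, except that in the last row they depend on $r>0$.*

| Inputs | Order of $R_n^*$ |
|---|---|
| Doeblin chains with mixing time at most $\tau$ | $\sqrt{dn}+d\tau L$ |
| Stationary, $\beta(q)\le e^{-q/\tau}$ | $\sqrt{dn}+d\tau L^2$ |
| Stationary, $\beta(q)\le(\tau/q)^r$ | $\sqrt{dn}+(d\tau)^{r/(1+r)}n^{1/(1+r)}$ |

*Moreover, let $b:\{1,2,\dots\}\to[0,1]$ be nonincreasing, and consider stationary inputs with $\beta\le b$. For each fixed $d$, we have $R_n^*=O(\sqrt n)$ if and only if $\sup_q q\,b(q)<\infty$.*

The lower bounds use $d$ copies of the class of thresholds. An input is a pair $(i,v)$ with $i\le d$ and $v\in\mathbb Q\cap(0,1)$, or a dummy point $*$. It also carries a tag from a countable set, which the hypotheses ignore. For rational $\theta_1,\dots,\theta_d$, set $h_\theta(i,v)=\mathbb I\{v\le\theta_i\}$ and $h_\theta(*)=0$. This class has VC dimension $d$.

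**Lemma 7.** *Let $n_j=2^jn_0\le n$ and $\ell_j$ be positive integers for $0\le j\le J$, with $\sum_jd\ell_j/n_j\le4$. For every learner there are a stationary finite-state Markov chain of inputs and labels given by some $h_\theta$ such that*
$$\mathbb ER_n\ge\frac d{128}\sum_j\ell_j\qquad\text{and}\qquad\beta(q)\le\frac1{16}\sum_{j:\ell_j>q}\frac{d\ell_j}{n_j}\quad\text{for all }q.$$
*If every $\ell_j$ equals $\tau$, the chain is Doeblin with $\alpha=1$ and $m=\tau$.*

*Proof. The construction.* For each $i\le d$, draw $\sum_j\ell_j$ independent fair bits and let them direct a binary search in $(0,1)$. Each query is the midpoint of the interval left by the earlier bits, and its label is the next bit. All these labels agree with one $h_\theta$. Cut search $i$ into consecutive segments $(i,0),\dots,(i,J)$ of lengths $\ell_0,\dots,\ell_J$.

At each time $s\in\mathbb Z$, independently, *launch* at most one segment, choosing $(i,j)$ with probability $\pi_j=1/(32n_j)$. These probabilities sum to at most $1/8$. A launch of $(i,j)$ at time $s$ is *active* at times $s,\dots,s+\ell_j-1$ and offers its queries in order.

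If exactly one launch is active at time $t$, then $x_t$ is the query it offers. Otherwise $x_t=*$, with label 0. The tag lists the active launches and their ages. Given the bits, $(x_t)$ is a stationary finite-state Markov chain.

*Mixing.* Fix the bits, and resample all launches at times up to $t$. The new sequence $(x_s)_{s\ge t+q}$ has the same law as the old one and is independent of $x_1,\dots,x_t$. The two differ only if, in one of the two versions, a launch made by time $t$ is still active at time $t+q$. This has probability at most $2\sum_jd\pi_j(\ell_j-q)_+$, which proves the bound on $\beta(q)$. If every $\ell_j$ equals $\tau$, then $x_{t+\tau}$ is independent of $x_1,\dots,x_t$, which gives the Doeblin property.

*Mistakes.* Fix $i$, $j$, a time $1\le t\le n_j$ and an age $0\le a<\ell_j$. Consider the event that:

- segment $(i,j)$ is launched at time $t-a$;
- no other launch is active at time $t$;
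- no other launch of a segment $(i,j')$ with $j'\ge j$ is active during $[1,t]$.

Its probability is at least
$$\pi_j\Big(1-\sum_{j'}d\pi_{j'}\ell_{j'}-\sum_{j'\ge j}\pi_{j'}(t+\ell_{j'})\Big)\ge\pi_j\Big(1-\tfrac18-\tfrac1{16}-\tfrac18\Big)\ge\frac{\pi_j}2.$$
On this event, $x_t$ lies deeper in search $i$ than every earlier input. The launches are independent of the bits, so the label of $x_t$ is a fair bit independent of everything the learner has seen.

For a given $t$ these events are disjoint. Averaged over the bits, the expected number of mistakes is therefore at least
$$\frac12\sum_jn_j\,d\,\ell_j\,\frac{\pi_j}2=\frac d{128}\sum_j\ell_j.$$
Some choice of bits attains the average, and $h_\theta$ makes no mistake. ∎

*Proof of Theorem 3.* The upper bounds in the table follow from Theorem 1, from Theorem 2(a) with $q=\lceil\tau L\rceil$, and from Theorem 2(b).

Every family contains the i.i.d. uniform process on $d$ shattered points. Give it fair labels, and let $N_i$ be the number of visits to point $i$. By Khintchine's inequality, every learner has expected regret at least $c\sum_i\mathbb E\sqrt{N_i}\ge c\sqrt{dn}$. It remains to obtain the second terms.

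For the first two rows, take $n_0=d\tau$ and $J=\lfloor\log_2(n/(d\tau))\rfloor$, so that $J+1\ge cL$.

*Doeblin chains.* Take $\ell_j=\tau$. Lemma 7 gives the lower bound $cd\tau L$.

*Exponential mixing.* Take $\ell_j=\tau\lfloor1+j/4\rfloor$. Then $d\ell_j/n_j\le(1+j/4)2^{-j}\le e^{-0.4j}$, and these terms sum to less than 4. If $\ell_j>q$, then $j/4>q/\tau-1$. Hence $\beta(q)\le\frac{4e}{16}e^{-q/\tau}\le e^{-q/\tau}$. Lemma 7 gives the lower bound $cd\tau L^2$.

*A general bound $b$.* Suppose that an integer $\ell\ge1$ satisfies $d\ell\le nb(\ell)$. Take $J=0$, $n_0=n$ and $\ell_0=\ell$. Then $\beta(q)\le b(\ell)\le b(q)$ for $q<\ell$, and $\beta(q)=0$ for $q\ge\ell$. Thus
$$d\ell\le nb(\ell)\quad\Longrightarrow\quad R_n^*\ge d\ell/128.\tag{7}$$
The third row follows by taking $b(q)=\min\{1,(\tau/q)^r\}$ and $\ell=\lfloor(n\tau^r/d)^{1/(1+r)}\rfloor\ge\tau$.

*The threshold.* If $qb(q)$ is bounded, Theorem 2(b) with $r=1$ gives $R_n^*=O(\sqrt n)$. Otherwise, take $\ell$ along a sequence with $\ell b(\ell)\to\infty$, and set $n=\lceil d\ell/b(\ell)\rceil$. By (7), $R_n^*/\sqrt{dn}\ge c\sqrt{\ell b(\ell)}\to\infty$. ∎

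For an arbitrary nonincreasing $b$, let $\ell_*$ be the largest integer satisfying the condition in (7), or zero if there is none. Theorem 2(a) with $q=\ell_*+1$ shows that, for $n\ge d$,
$$c\big(\sqrt{dn}+d\ell_*\big)\le R_n^*\le C\big(\sqrt{dn}+d\ell_*\ln(e+n/d)\big).$$

## 5 Related Works

The following table lists the closest regret bounds for VC classes with adversarial labels, up to constants.

| Work | Inputs | Regret |
|---|---|---|
| Lazaric and Munos [1] | i.i.d., unknown law | $\sqrt{dn\log n}$ |
| Rakhlin, Sridharan and Tewari [10] | i.i.d., known law | $\sqrt{dn}$ |
| Buzaglo and Hazan [11] (oracle-efficient) | i.i.d., unknown law | $\sqrt{dn}\,\mathrm{polylog}\,n$ |
| Wu, Grama and Szpankowski [12] | at most $K$ conditional laws | $\sqrt{Kdn}\,\mathrm{polylog}$ |
| Blanchard [13] | $\sigma$-smooth, unknown base measure | $\sqrt{dn/\sigma}\,\mathrm{polylog}$ |
| Theorem 1 | unknown Doeblin chain | $\sqrt{dn}+d\tau\ln(e+n/(d\tau))$ |

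The bounds of [12, 13], and the oracle-efficient smoothed bound of Voitovych et al. [14], restrict the law of each input given the entire past. Mixing imposes no such restriction, since a mixing chain may be almost deterministic from one round to the next. We know of no earlier work that determines the minimax regret of VC classes with adversarial labels in terms of mixing rates.

Wu and Szpankowski [15] recently obtained sequential covers of log-size $O(d\log n)$ for exchangeable inputs. They also combine an exponential moment for a fixed hypothesis with a single union bound, as we do in Lemma 5. Their argument relies on permuting the sample, which is not available here.

In statistical learning, dependence is commonly handled by blocking [16]. Agarwal and Duchi [17] study the generalization of on-line algorithms on mixing data. Ziemann et al. [18] show for the square loss that mixing can be confined to lower-order terms, and Deb and Mukherjee [19] study empirical processes under long-range dependence. In these works the labels are part of the mixing process. We expect that blocking applied to the algorithm of [1] would already give an additive dependence on $\tau$, with extra logarithmic factors. Those factors would hide both the difference between the first two rows of Theorem 3 and the critical case $\beta(q)=O(1/q)$.

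Several of our tools are borrowed. The epochs and the grid come from [1]. Forecasting by chaining is due to Cesa-Bianchi and Lugosi [20], and the weight update is from [5]. Lemma 3 adapts [7], which builds on Simon [21]. Rawal and Zhivotovskiy [22] have since shown that three voters suffice for optimal PAC learning.

## 6 Conclusions

We determined the order of the minimax regret in hybrid on-line classification for Doeblin inputs and for stationary inputs that mix exponentially or polynomially. In each case dependence adds a term to $\sqrt{dn}$, and one forecaster attains the rate without knowing which case it faces. Regret of order $\sqrt n$ is guaranteed exactly by the mixing bounds that are $O(1/q)$, including some that are not summable.

Three limitations remain. The lower bounds are for the worst class of a given VC dimension. For a general mixing bound, the additive term is determined only within one logarithmic factor. Finally, the forecaster enumerates its grids and votes, and we do not know whether an ERM oracle suffices for the same rates.
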